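\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Data-Driven Column Selection for Rectangular Kernel Matrices:\\ Sample Size versus Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rectangular kernel matrix on two point sets $X$ and $Y$ can be compressed in linear time by selecting columns from the geometry of $Y$ alone, or by selecting points from $X$ and $Y$ in turn. This paper determines how the worst-case sample size of such methods depends on the number $T$ of selection rounds. We consider the Gaussian kernel of unit bandwidth on subsets of the unit ball, and we assume that the dimension, and the rank of the matrix at every bandwidth, are at most $r$. Let $\epsilon$ be the target error in the maximum norm and define $\ell$ by $\ell^\ell=1/\epsilon$. For fixed $T$, as $\epsilon\to0$ with $r\ge4^\ell$, the optimal sample size is
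\[
r^{(1+o(1))\,\ell^{1/T}}.
\]
With one round, as in the geometric method of Cai, Chow and Xi, the exponent is therefore that of a Taylor expansion. In the same range, $\Theta(\log\log(1/\epsilon))$ rounds are necessary and sufficient for a sample size polynomial in $r$. The lower bound holds for all randomized selection rules. The upper bound is attained by a deterministic algorithm that never evaluates the kernel and whose cost is linear in the number of points.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X$ and $Y$ be sets of $m$ and $n$ points in $\R^d$, and let $K_{XY}=[\kappa(x,y)]_{x\in X,\,y\in Y}$ be the matrix of a kernel function $\kappa$. Many fast compression methods select a small set $S\subseteq Y$ and return a factorization
\begin{equation}
\label{eq:form}
K_{XY}\approx K_{XS}W.
\end{equation}
However $W$ is computed, the error is at least
\[
\err(K,S):=\min_W\norm{K_{XY}-K_{XS}W}_{\max}.
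\]
If $K_{XY}$ has rank $r$, then some $r$ columns give zero error. The difficulty is to find good columns without forming the matrix.

Cai, Chow and Xi \cite{CCX} propose to choose $S$ from the geometry of $Y$ alone, for example by farthest point sampling. Their two-sided factorization has the form \eqref{eq:form}. So does their one-sided factorization $UK_{\mathcal IY}$, where $K_{XS}=UK_{\mathcal IS}$ and $K_{\mathcal IS}$ has full row rank. The selection does not depend on the kernel, takes linear time, and performs well on their high-dimensional test sets. They bound the error in terms of the largest distance from a point of $Y$ to $S$. They close by suggesting that more elaborate selection schemes may be more accurate, particularly in high dimensions.

Other methods let the two sets interact. Adaptive cross approximation \cite{Beb}, incomplete cross approximation \cite{Tyr} and the high-accuracy Nystr\"om method \cite{Xia} choose rows from the current columns, then columns from the current rows, and so on. Xia \cite{Xia} reports high accuracy after few such steps and describes the method as heuristic. Relative error guarantees in sublinear time are available for positive semidefinite matrices \cite{MW1}, but they do not cover a rectangular block.

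We study these approaches in one model. A \emph{$T$-round scheme with sample size $s$} visits sets $Z_1,\dots,Z_T$ that alternate between $X$ and $Y$ and end with $Z_T=Y$. In round $t$ it selects
\[
S_t\subseteq Z_t,\qquad |S_t|\le s,
\]
as an arbitrary function of $Z_t$, of the points in $S_1,\dots,S_{t-1}$, and of a random seed shared by all rounds. Its output is $S=S_T$. The scheme may know the kernel and use unlimited computation. In particular, it can evaluate the kernel between $Z_t$ and all points selected so far. Geometric selection is the case $T=1$, and each pivoting step of an alternating method is one round. We ask three questions:
(1) how many points does the best one-round rule need?
(2) how much is gained from each further round?
(3) can the best trade-off be attained in linear time and without knowing the kernel?

This paper answers them for the Gaussian matrices $K^\sigma_{XY}=[\exp(-|x-y|^2/\sigma^2)]$ in the following setting. Let $\cP_r$ be the class of pairs $(X,Y)$ in the unit ball of $\R^d$, $d\le r$, such that $\rank K^\sigma_{XY}\le r$ for every $\sigma>0$. Let $s_T(r,\epsilon)$ be the least sample size $s\ge1$ with which some $T$-round scheme achieves $\err(K^1,S)\le\epsilon$, with probability at least $1/2$, on every pair in $\cP_r$. Define $\ell$ by $\ell^\ell=1/\epsilon$, so that $\ell\sim\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. Theorem \ref{thm:main} shows that for each fixed $T$,
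\begin{equation}
\label{eq:main}
s_T(r,\epsilon)=r^{(1+o(1))\,\ell^{1/T}}\qquad\text{as }\epsilon\to0,\text{ uniformly for }r\ge4^\ell.
\end{equation}
The threshold $4^\ell$ grows more slowly than every positive power of $1/\epsilon$. For $T=1$, the right-hand side is also the number of terms in a Taylor expansion of accuracy $\epsilon$ in dimension $r$. So in the worst case no rule based on $Y$ alone improves on the exponent of that expansion, although $r$ columns would reproduce the matrix exactly. A second round replaces the exponent $\ell$ by $\sqrt\ell$. In the same range of $r$, a polynomial sample size needs $\Theta(\log\log(1/\epsilon))$ rounds.

The main idea is that a round of about $r^C$ points multiplies by $C$ the degree up to which the entrywise powers of $[\ip xy]$ are resolved. Our algorithm achieves this factor in every round, and it tolerates a small error in the rank assumption. Our examples show that no scheme can do substantially better. They are built from simplicial complexes and have low rank for every radial kernel at once.

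Earlier lower bounds for kernel computations concern running time and rest on a reduction from matrix multiplication \cite{MW2} or on a complexity conjecture \cite{AA}. We know of no earlier bound on the number of rounds needed to select columns of a kernel matrix. The tools come from several sources. Round elimination is due to Miltersen, Nisan, Safra and Wigderson \cite{MNSW}, and we use its information-theoretic form \cite{SV}. Kane, Livni, Moran and Yehudayoff \cite{KLMY} apply it to learning problems in which two parties exchange their own points. The closest construction is Assadi's for combinatorial auctions \cite{Assadi}, which builds on \cite{ANRW} and packs many smaller instances along sets with small intersections. We use that device with the polynomial designs of Nisan and Wigderson \cite{NW}. The algorithm uses the volume criterion of Gu and Eisenstat \cite{GE} and an oversampling estimate of Neumayer and Ullrich \cite{NU}. Reaching a high tensor power by repeated multiplication and compression is familiar from kernel sketching \cite{Ahle}.

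Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} presents the algorithm. Section \ref{sec:optimal} combines the two, and Section \ref{sec:conclusion} concludes. We write $|\cdot|$ for Euclidean length and for cardinality, and $\norm{\cdot}$ for the norm of a feature vector. A matrix is \emph{within $\eta$ of rank $\rho$} if its distance in the maximum norm from some matrix of rank at most $\rho$ is at most $\eta$. All point sets are finite and nonempty, and arithmetic is exact.

\section{Lower bound for selection in rounds}
\label{sec:lower}

This section constructs kernel matrices of low rank with one column that cannot be omitted and is hard to find.

\subsection{Kernel matrices from simplicial complexes}

Fix an integer $k\ge1$. A \emph{complex} on a finite set $\Omega$ is a nonempty family of subsets of $\Omega$, called faces, that is closed under taking subsets. All faces will have at most $k$ elements. To a face $F$ with indicator vector $\mathbf 1_F$ we assign the unit vectors
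\[
x_F=k^{-1/2}\bigl(\mathbf 1_F,\ \sqrt{k-|F|},\ 0\bigr),\qquad
y_F=k^{-1/2}\bigl(\mathbf 1_F,\ 0,\ \sqrt{k-|F|}\bigr)
\]
in $\R^{|\Omega|+2}$. Then $\ip{x_F}{y_{F'}}=|F\cap F'|/k$. Two complexes $\cX,\cY$ on $\Omega$ give the point sets
\begin{equation}
\label{eq:points}
X=\{x_F:F\in\cX\},\qquad Y=\{y_F:F\in\cY\}.
\end{equation}
On the unit sphere, every radial kernel has the form $\kappa(x,y)=g(\ip xy)$. For any $g:[0,1]\to\R$ put
\[
\Delta_j=\sum_{i=0}^j(-1)^{j-i}\binom ji g(i/k)\quad(0\le j\le k),\qquad \gamma_k(g)=2^{-k}|\Delta_k|.
\]

\begin{lemma}
\label{lm:complex}
Let $X,Y$ be given by \eqref{eq:points} and let $\kappa(x,y)=g(\ip xy)$. Then $\rank K_{XY}\le|\cX\cap\cY|$. If $Q\in\cX\cap\cY$ has $k$ elements and $y_Q\notin S$, then $\err(K,S)\ge\gamma_k(g)$.
\end{lemma}

\begin{proof}
Newton's formula $g(i/k)=\sum_{j\le i}\binom ij\Delta_j$ gives
\begin{equation}
\label{eq:newton}
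\kappa(x_F,y_{F'})=\sum_{E\in\cX\cap\cY}\Delta_{|E|}\,\mathbf 1[E\subseteq F]\,\mathbf 1[E\subseteq F'],
\end{equation}
because every subset of $F\cap F'$ lies in both complexes. Each term has rank at most one, which proves the first claim.

For $E\subseteq Q$, the sum of $(-1)^{k-|F|}$ over $E\subseteq F\subseteq Q$ is one if $E=Q$ and zero otherwise. Since $|F'|\le k$, it follows from \eqref{eq:newton} that
\[
\sum_{F\subseteq Q}(-1)^{k-|F|}\kappa(x_F,y_{F'})=\Delta_k\,\mathbf 1[F'=Q].
\]
This signed sum of $2^k$ rows vanishes on $K_{XS}$. Applied to column $y_Q$ of $K_{XY}-K_{XS}W$, it gives $\Delta_k$ for every $W$. Some entry of that column therefore has modulus at least $2^{-k}|\Delta_k|$.
\end{proof}

For the Gaussian kernel with $\sigma=1$ we have $g(\xi)=e^{2\xi-2}$ and
\begin{equation}
\label{eq:gamma}
\gamma_k(g)=e^{-2}\Bigl(\frac{e^{2/k}-1}2\Bigr)^k\ge e^{-2}k^{-k}.
\end{equation}

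\textit{Example.}
Take $k=4$ and $|\Omega|=126$, so that $d=128$. Let $\cY$ contain all sets with at most four elements. Any set $S\subseteq Y$ of at most $10^7<\binom{126}4$ points omits $y_Q$ for some $Q$ with four elements. Let $\cX$ consist of the subsets of $Q$. Then $K^1_{XY}$ has rank at most $16$, yet $\err(K^1,S)>10^{-3}$.

\subsection{Construction}
\label{sub:construction}

In the example, a second round would reveal $Q$ at once. To hide $Q$ for longer, we give one side many instances of the problem and let only the other side know which one matters. The instances overlap, which keeps the dimension small. Any two of them overlap only slightly, which keeps the rank small.

Fix integers $C\ge2$, $T\ge1$ and $r$ such that
\begin{equation}
\label{eq:params}
k=C^T,\qquad r\ge4^k,\qquad N:=r^{C-1}(4k)^{-k}\ge1.
\end{equation}
Put $p=r^{1/k}$. Then $p\ge4$ and $p^{C-1}\ge4k$. Define ground sets
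\[
\Omega_0=\{1,\dots,k\},\qquad \Omega_t=\Omega_{t-1}\times\mathbb F_{q_t}\quad(1\le t\le T),
\]
where $q_t$ is the largest power of two for which $|\Omega_t|\le\frac12p^{C^t}$. By maximality,
\begin{equation}
\label{eq:q}
q_1>\frac{p^C}{4k}\ge4,\qquad q_t>\tfrac12p^{C^t-C^{t-1}}\ge|\Omega_{t-1}|\quad(t\ge2).
\end{equation}

Let $j_t=k/C^{t-1}$. We choose a family $B_t$ of $q_t^{j_t}$ functions $\Omega_{t-1}\to\mathbb F_{q_t}$, any two of which agree at fewer than $j_t$ points. For $t=1$, take all functions. For $t\ge2$, identify $\Omega_{t-1}$ with a subset of $\mathbb F_{q_t}$ and take the polynomials of degree less than $j_t$. They define distinct functions because $j_t\le k\le|\Omega_{t-1}|$. By \eqref{eq:q},
\begin{equation}
\label{eq:B}
|B_t|\ge\bigl(p^{C^t-C^{t-1}}/(4k)\bigr)^{j_t}\ge N.
\end{equation}
Each $b\in B_t$ defines an injection $\iota_b:\Omega_{t-1}\to\Omega_t$, $\iota_b(i)=(i,b(i))$, which we also apply to faces and complexes.

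A random \emph{instance of level $t$} consists of two inputs $u_t,v_t$, two complexes $\cU_t,\cV_t$ on $\Omega_t$, and a set $Q_t$. At level $0$ the inputs are constant, both complexes consist of all subsets of $\Omega_0$, and $Q_0=\Omega_0$. For $t\ge1$, draw independent instances $(u^b,v^b,\cU^b,\cV^b,Q^b)$ of level $t-1$, one for each $b\in B_t$. Draw $\beta\in B_t$ uniformly and independently, and set
\begin{equation}
\label{eq:recursion}
\begin{aligned}
u_t&=(v^b)_{b\in B_t}, &\qquad \cU_t&=\bigcup_{b\in B_t}\iota_b(\cV^b),\\
v_t&=(\beta,u^\beta), & \cV_t&=\iota_\beta(\cU^\beta),\qquad Q_t=\iota_\beta(Q^\beta).
\end{aligned}
\end{equation}
By induction, $u_t$ determines $\cU_t$, and $v_t$ determines $\cV_t$. Also, all faces have at most $k$ elements, and $Q_t$ is a common face with exactly $k$ elements.

\begin{lemma}
\label{lm:faces}
Every instance of level $T$ satisfies $|\cU_T\cap\cV_T|\le r$.
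\end{lemma}

\begin{proof}
At level $1$ there are $2^k\le r/4$ common faces. Let $t\ge2$, and let $F\in\cV_t$ belong to $\iota_b(\cV^b)$. If $b=\beta$, then $F$ is the image of a face in $\cU^\beta\cap\cV^\beta$. Otherwise $F$ lies in the graphs of both $b$ and $\beta$, so $|F|<j_t$. The graph of $\beta$ has at most
\[
(|\Omega_{t-1}|+1)^{j_t-1}\le p^{C^{t-1}(j_t-1)}=r\,p^{-C^{t-1}}\le4^{-t}r
\]
such subsets. Hence $|\cU_T\cap\cV_T|\le r/4+\sum_{t\ge2}4^{-t}r\le r$.
\end{proof}

\subsection{Error analysis}

Fix $H>0$ and $s\ge1$. In the \emph{game of level $t$}, two players hold $u_t$ and $v_t$. They send $t$ messages in turn, starting with the holder of $u_t$. Each of the first $t-1$ messages comes from an alphabet of size at most $e^H$. The last message is a list of at most $s$ subsets of $\Omega_t$, and the players win if it contains $Q_t$. Let $\pi_t$ be the best winning probability. By averaging, shared or private randomness does not increase it. The next lemma is the round elimination argument of \cite{MNSW,SV}, written out for this game.

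\begin{lemma}
\label{lm:elimination}
For $1\le t\le T$, we have $\pi_t\le s/N+(t-1)\sqrt{H/(2N)}$.
\end{lemma}

\begin{proof}
The input $u_1$ is constant, and $Q_1$ is uniform on $|B_1|$ distinct sets. So $\pi_1\le s/N$ by \eqref{eq:B}.

Let $t\ge2$, and take an optimal deterministic strategy with first message $M=M(u_t)$. The $v^b$ are independent, so their mutual informations with $M$, measured in nats, satisfy
\[
\sum_{b\in B_t}I(v^b;M)\le I(u_t;M)\le H.
\]
Let $\tau_b$ be the total variation distance between the law of $(v^b,M)$ and the product of its marginals. Pinsker's inequality gives $\tau_b\le\sqrt{I(v^b;M)/2}$. By concavity and \eqref{eq:B}, the average of the $\tau_b$ is at most $\sqrt{H/(2N)}$.

Two players with inputs $u,v$ and target $Q$ of level $t-1$ now act as follows. Using shared randomness, they draw a uniform $b\in B_t$ and, independently, a message $M'$ with the law of $M$. The holder of $v$ draws $u'_t$ from the law of $u_t$ conditioned on $v^b=v$ and $M=M'$, or arbitrarily if this event has probability zero. The holder of $u$ sets $v'_t=(b,u)$. They run rounds $2,\dots,t$ of the strategy on $(u'_t,v'_t)$ with first message $M'$, and take the preimages under $\iota_b$ of the sets in the final list. The holder of $u$ speaks first, so this is a strategy of level $t-1$. It wins whenever the simulated list contains $\iota_b(Q)$.

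Compare the simulation with the true game conditioned on $\beta=b$. In the true game, given $(v^b,M)$, the variables $u_t$ and $(u^b,Q^b)$ are independent, and the conditional law of the latter depends only on $v^b$. The simulation produces $u'_t$ and $(u,Q)$ from $(v,M')$ by the same conditional laws. So the laws of $(M,u_t,u^b,Q^b)$ and $(M',u'_t,u,Q)$ differ by at most $\tau_b$ in total variation. Averaging over $b$ gives $\pi_{t-1}\ge\pi_t-\sqrt{H/(2N)}$, and the lemma follows by induction.
\end{proof}

The three lemmas combine into a lower bound for an arbitrary kernel on the sphere of the form $g(\ip xy)$.

\begin{theorem}
\label{thm:lower}
Let $C\ge2$, $T\ge1$, $k=C^T$, $r\ge4^k$ and $s\ge1$ be integers such that
\begin{equation}
\label{eq:lower}
s\le\frac{r^{C-1}}{8T^2k\,(4k)^k\ln r}.
\end{equation}
There is a random pair $(X,Y)$ of subsets of the unit sphere of $\R^d$, $d\le r$, such that the following hold for every kernel $\kappa(x,y)=g(\ip xy)$.
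\begin{enumerate}
\item[(i)] The rank of $K_{XY}$ is always at most $r$.
\item[(ii)] Every $T$-round scheme with sample size $s$ has $\err(K,S)\ge\gamma_k(g)$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
The hypotheses imply \eqref{eq:params}. Draw an instance of level $T$. Let $(\cY,\cX)=(\cU_T,\cV_T)$ if $T$ is odd and $(\cX,\cY)=(\cU_T,\cV_T)$ if $T$ is even, and define $X,Y$ by \eqref{eq:points}. The dimension is $|\Omega_T|+2\le r/2+2\le r$. Lemmas \ref{lm:complex} and \ref{lm:faces} give (i).

The set $Z_1$ is determined by $u_T$, and the other set by $v_T$. A scheme therefore gives a strategy for the game of level $T$, in which the messages are the selected faces. There are at most $(|\Omega_T|+1)^k\le r^k-1$ possible faces, and hence at most $r^{ks}$ possible messages. Apply Lemma \ref{lm:elimination} with $H=ks\ln r$. By \eqref{eq:lower}, both $s/N$ and $\sqrt{H/(2N)}$ are at most $1/(4T)$. So $y_{Q_T}\in S$ with probability at most $1/4$, and Lemma \ref{lm:complex} gives (ii).
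\end{proof}

The best rank-$r$ approximation of these matrices is exact. Whenever $\gamma_k(g)>0$, Theorem \ref{thm:lower} therefore also excludes every relative error guarantee against rank $r$, in every norm, for sample sizes satisfying \eqref{eq:lower}.

\textit{Remark.}
The construction also covers singular kernels on separated sets. Append a coordinate equal to $1$ on $X$ and $0$ on $Y$. A radial kernel is then still a function $g$ of the original inner product. For $1/|x-y|$ this function is $g(\xi)=(3-2\xi)^{-1/2}$. Since $\Delta_k=k^{-k}g^{(k)}(\xi)$ for some $\xi\in[0,1]$, we get $\gamma_k(g)\ge(6e)^{-k}/\sqrt3$.

\section{Multi-round low-rank kernel matrix approximation}
\label{sec:upper}

This section shows that the exponent $C$ in Theorem \ref{thm:lower} is essentially attainable. Throughout, $X$ and $Y$ lie in the unit ball. We write $A=[\ip xy]_{x\in X,\,y\in Y}$, and $A^{\circ j}$ for its entrywise powers, with the convention $0^0=1$.

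\subsection{Selection in a feature space}

Let $f$ be a nonzero map from a finite set $Z$ to a Hilbert space. For $S\subseteq Z$, let $\vol(S)$ be the square root of the determinant of the Gram matrix $G_S$ of $f$ on $S$. Call $S$ an \emph{$s$-skeleton} of $f$ if
\[
|S|=\min\{s,\ \dim\operatorname{span}f(Z)\},\qquad \vol(S)>0,
\]
and no exchange of one point of $S$ for a point of $Z$ increases the volume by a factor larger than $2$. Its \emph{coefficient matrix} $W$ is defined by writing the orthogonal projection of $f(z)$ onto $\operatorname{span}f(S)$ as $\sum_{v\in S}W(v,z)f(v)$.

The first bound below is standard \cite{GE}. The second follows the proof of \cite[Theorem 2.1]{NU}, with a locally maximal volume in place of a maximal one.

\begin{lemma}
\label{lm:skeleton}
Suppose that every $f(z)$ lies within distance $\omega>0$ of one subspace of dimension $\nu\le s/2$. Then every $s$-skeleton satisfies $\norm W_{\max}\le2$ and
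\[
\Bigl\lVert f(z)-\sum_{v\in S}W(v,z)f(v)\Bigr\rVert\le4\omega\qquad(z\in Z).
\]
\end{lemma}

\begin{proof}
Fix $z$, and let $\zeta$ be the distance from $f(z)$ to $\operatorname{span}f(S)$. Exchanging $v$ for $z$ multiplies the squared volume by
\begin{equation}
\label{eq:swap}
W(v,z)^2+\zeta^2(G_S^{-1})_{vv}.
\end{equation}
Hence $|W(v,z)|\le2$.

Suppose that $\zeta>0$. Then $|S|=s$, and the Gram matrix $G$ on $S'=S\cup\{z\}$ is invertible. Its inverse has diagonal entries $\vol(S'\setminus\{v\})^2/\vol(S')^2\le4/\zeta^2$. By the Eckart--Young theorem, the $s+1-\nu$ smallest eigenvalues of $G$ sum to at most $(s+1)\omega^2$. The Cauchy--Schwarz inequality now gives
\[
\frac{4(s+1)}{\zeta^2}\ge\tr G^{-1}\ge\frac{(s+1-\nu)^2}{(s+1)\omega^2}\ge\frac{s+1}{4\omega^2},
\]
so $\zeta\le4\omega$.
\end{proof}

\subsection{Algorithm}

The parameters are integers $C\ge2$, $T\ge1$ and $\rho\ge d$, and a tolerance $\eta>0$. Put
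\begin{equation}
\label{eq:s}
k=C^T,\qquad s=2(k\rho)^C.
\end{equation}
In the first round, a point $z$ is described by its coordinates. In later rounds, it is described by the powers of its inner products with the points just selected from the other set:
\begin{equation}
\label{eq:psi}
\psi_1(z)=\frac{(1,z)}{\sqrt2},\qquad
\psi_t(z)=\frac1{\sqrt{sk}}\bigl(\ip zv^j\bigr)_{v\in S_{t-1},\ 0\le j\le C^{t-1}}\quad(t\ge2).
\end{equation}
The second vector has at most $sk$ coordinates, so $\norm{\psi_t(z)}\le1$ for all $t$. Round $t$ selects a skeleton of
\begin{equation}
\label{eq:f}
f_t(z)=\bigl(\psi_t(z)^{\otimes C},\ C\eta\,\Phi(z)\bigr),\qquad
\Phi(z)=\bigoplus_{i\ge1}2^{-i/2}z^{\otimes(k+i)}.
\end{equation}
The first component multiplies the resolved degree by $C$. The second, with $\norm{\Phi(z)}\le1$, prevents the coefficients from amplifying the terms of degree above $k$. No tensor is formed, because a skeleton depends only on the inner products
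\begin{equation}
\label{eq:gram}
\ip{f_t(z)}{f_t(z')}=\ip{\psi_t(z)}{\psi_t(z')}^C+(C\eta)^2\frac{\ip z{z'}^{k+1}}{2-\ip z{z'}}.
\end{equation}

\begin{algorithm}[ht]
\caption{\it Kernel-independent column selection in $T$ rounds}
\label{alg:main}
\emph{Input:} Sets $X,Y$ in the unit ball of $\R^d$ and parameters $C,T,\rho,\eta$

\emph{Output:} A set $S\subseteq Y$ with $|S|\le s$ and a coefficient matrix $W$
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Let $Z_t=Y$ if $T-t$ is even, and $Z_t=X$ otherwise
\STATE Compute $\psi_t$ on $Z_t$ by \eqref{eq:psi}
\STATE Choose up to $s$ points of $Z_t$ by greedily pivoted Cholesky factorization of \eqref{eq:gram}
\STATE Exchange points while some factor \eqref{eq:swap} exceeds $4$
\STATE Let $S_t$ be the resulting $s$-skeleton and $W_t$ its coefficient matrix
\ENDFOR
\STATE Return $S=S_T$ and $W=W_T$
\end{algorithmic}
\end{algorithm}

Round $t$ uses only $Z_t$ and $S_{t-1}$, so Algorithm \ref{alg:main} is a deterministic $T$-round scheme with sample size $s$.

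\subsection{Complexity and error analysis}

We first check that the cost is linear in the number of points.

\begin{theorem}
\label{thm:cost}
Algorithm \ref{alg:main} uses $O\bigl((m+n)\,Tks^3\log s\bigr)$ arithmetic operations.
\end{theorem}

\begin{proof}
Since $d\le s$, computing $\psi_t$ costs $O(|Z_t|s^2k)$. After that, one value of \eqref{eq:gram} costs $O(sk)$. The greedy step, and each evaluation of all the factors \eqref{eq:swap}, therefore cost $O(|Z_t|s^2k)$. Greedy selection of $s'\le s$ vectors gives a volume within a factor $s'!$ of the largest \cite{CM}. Each exchange more than doubles the volume, so a round has at most $\log_2s!$ exchanges.
\end{proof}

The next theorem shows that one output serves all sufficiently smooth functions of the inner product.

\begin{theorem}
\label{thm:upper}
Suppose that $A^{\circ j}$ is within $\eta$ of rank $\rho$ for $1\le j\le k$, and that $\theta:=s^{2C+3T}\eta\le1$. Let $S,W$ be the output of Algorithm \ref{alg:main}. Then $\norm W_{\max}\le2$. For every kernel $\kappa(x,y)=\sum_{j\ge0}g_j\ip xy^j$ with $\sum_j2^jg_j^2<\infty$,
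\begin{equation}
\label{eq:upper}
\norm{K_{XY}-K_{XS}W}_{\max}\le\theta\sum_{j=0}^k|g_j|+6\Bigl(\sum_{i\ge1}2^ig_{k+i}^2\Bigr)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
We first show that $\psi_t(Z_t)$ lies within distance $\eta$ of a subspace $V_t$ of dimension at most $k\rho$. For $t=1$ this follows from $d+1\le k\rho$. For $t\ge2$, replace the entries of each $A^{\circ j}$, $j\ge1$, in \eqref{eq:psi} by those of its approximation of rank at most $\rho$. Each coordinate changes by at most $\eta/\sqrt{sk}$, and the new vectors lie in a subspace of dimension at most $1+C^{t-1}\rho\le k\rho$.

Let $P$ be the orthogonal projection onto $V_t$. Telescoping gives $\norm{\psi_t(z)^{\otimes C}-(P\psi_t(z))^{\otimes C}}\le C\eta$. So $f_t(z)$ is within $\sqrt2\,C\eta$ of $V_t^{\otimes C}\oplus\{0\}$, a subspace of dimension at most $s/2$. Lemma \ref{lm:skeleton} yields $\norm{W_t}_{\max}\le2$ and
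\begin{equation}
\label{eq:residual}
\Bigl\lVert f_t(z)-\sum_{v\in S_t}W_t(v,z)f_t(v)\Bigr\rVert\le6C\eta\qquad(z\in Z_t).
\end{equation}

Next we follow the degree through the rounds. Let $Z_0$ be the set opposite to $Z_1$. Put $\theta_0=0$ and, for $t\ge1$,
\[
\theta_t=\max\Bigl|\ip{z'}z^j-\sum_{v\in S_t}W_t(v,z)\ip{z'}v^j\Bigr|,
\]
where the maximum is over $z\in Z_t$, $z'\in Z_{t-1}$ and $0\le j\le C^t$. Fix $t\ge1$ and $z'\in Z_{t-1}$. For each $0\le j\le C^{t-1}$ there is a vector $\alpha_j$ such that
\begin{equation}
\label{eq:alpha}
\norm{\alpha_j}\le2s\sqrt k,\qquad
\bigl|\ip{z'}z^j-\ip{\alpha_j}{\psi_t(z)}\bigr|\le\theta_{t-1}\quad(z\in Z_t).
\end{equation}
For $t=1$, take $\alpha_0=\sqrt2\,(1,0)$ and $\alpha_1=\sqrt2\,(0,z')$. For $t\ge2$, give $\alpha_j$ the entry $\sqrt{sk}\,W_{t-1}(v,z')$ in position $(v,j)$ for each $v\in S_{t-1}$, and zeros elsewhere. Then \eqref{eq:alpha} follows from the definition of $\theta_{t-1}$, because $Z_{t-2}=Z_t$.

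Every $0\le j\le C^t$ is a sum $i_1+\dots+i_C$ of integers between $0$ and $C^{t-1}$. Put $\alpha=\alpha_{i_1}\otimes\dots\otimes\alpha_{i_C}$. Since $|\ip{z'}z|\le1$, multiplying the approximations \eqref{eq:alpha} gives
\[
\bigl|\ip{z'}z^j-\ip\alpha{\psi_t(z)^{\otimes C}}\bigr|\le(1+\theta_{t-1})^C-1\qquad(z\in Z_t).
\]
We use this at $z$ and at every $v\in S_t$, and pair $\alpha$ with the first component of the residual in \eqref{eq:residual}. The result is
\begin{equation}
\label{eq:recurrence}
\theta_t\le6C\eta\,(2s\sqrt k)^C+(1+2s)\bigl((1+\theta_{t-1})^C-1\bigr).
\end{equation}
By \eqref{eq:s}, $s\ge2k^2\ge\max\{8,4C,2\sqrt k\}$. So the first term is at most $\frac12s^{2C+2}\eta$. If $\theta_{t-1}\le s^{2C+3(t-1)}\eta$, then $C\theta_{t-1}\le Cs^{-3}\le1$, and the second term is at most $3s\cdot2C\theta_{t-1}\le\frac12s^3\theta_{t-1}$. By induction, $\theta_t\le s^{2C+3t}\eta$ for all $t\le T$. In particular $\theta_T\le\theta$, and the terms of $\kappa$ of degree at most $k$ contribute at most $\theta\sum_{j\le k}|g_j|$ to the error.

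The remaining terms of $\kappa(x,y)$ sum to the inner product of $\Phi(y)$ with $\bigoplus_{i\ge1}2^{i/2}g_{k+i}\,x^{\otimes(k+i)}$. The second component of \eqref{eq:residual} gives $\norm{\Phi(y)-\sum_{v\in S}W(v,y)\Phi(v)}\le6$. The Cauchy--Schwarz inequality now gives the last term of \eqref{eq:upper}.
\end{proof}

The bound \eqref{eq:upper} contains neither $m$ nor $n$. It also does not involve the distance from $Y$ to $S$, which can remain large in high dimensions.

\subsection{The Gaussian case}

Let $E_\lambda=[e^{\lambda\ip xy}]$. With $\lambda=2/\sigma^2$ we have
\begin{equation}
\label{eq:scaling}
K^\sigma_{XY}=D_XE_\lambda D_Y,\qquad D_Z=\operatorname{diag}\bigl(e^{-\lambda|z|^2/2}\bigr)_{z\in Z}.
\end{equation}
For $\sigma\ge1$, the Taylor coefficients of $e^{\lambda\xi}$ are at most $2^j/j!$. If $k\ge3$, the last sum in \eqref{eq:upper} is then at most $(2^k/k!)^2\sum_{i\ge1}(8/(k+1)^2)^i\le(2e/k)^{2k}$. Under the hypotheses of Theorem \ref{thm:upper}, we obtain
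\begin{equation}
\label{eq:gauss}
\norm{K^\sigma_{XY}-K^\sigma_{XS}D_S^{-1}WD_Y}_{\max}\le e^2\theta+6(2e/k)^k\qquad(\sigma\ge1,\ k\ge3).
\end{equation}

The hypothesis on the powers of $A$ follows from one on the Gaussian matrices themselves.

\begin{lemma}
\label{lm:powers}
Let $j\ge1$.
\begin{enumerate}
\item[(i)] If $\rank K^\sigma_{XY}\le r$ for all $\sigma\ge1$, then $\rank A^{\circ j}\le jr+1$.
\item[(ii)] Let $h\ge8$ be an integer. If $K^\sigma_{XY}$ is within $h^{-h}$ of rank $r$ for all $\sigma\ge1$, then $A^{\circ j}$ is within $5h^j(4/h)^h$ of rank $hr+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $A^{\circ j}=\lim_{\lambda\downarrow0}\lambda^{-j}\sum_{i=0}^j(-1)^{j-i}\binom jiE_{i\lambda}$. The matrix $E_0$ has rank one. For small $\lambda$, the other terms have rank at most $r$ by \eqref{eq:scaling}. An upper bound on the rank passes to the limit.

(ii) Write $\ln^j(1+w)=\sum_ib_iw^i$. Since $|\ln(1+w)|\le1$ on the circle $|w|=1/2$, Cauchy's estimate gives $|b_i|\le2^i$. For $|\xi|\le1$ put $w=e^{\xi/h}-1$. Then $|w|\le2/h$ and $\xi^j=h^j\sum_ib_iw^i$. The terms with $i>h$ satisfy $\sum_{i>h}|b_iw^i|\le(4/h)^h$. Expanding the others gives
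\[
\sum_{i\le h}b_iw^i=\sum_{l=0}^hc_le^{l\xi/h},\qquad \sum_l|c_l|\le\sum_{i\le h}4^i\le\tfrac43\,4^h.
\]
By \eqref{eq:scaling}, each $E_{l/h}$ with $1\le l\le h$ is within $eh^{-h}$ of rank $r$. So $A^{\circ j}$ is within $h^j(1+4e/3)(4/h)^h$ of rank $hr+1$, and $1+4e/3<5$.
\end{proof}

For $0<\epsilon\le1/2$, let $k_+$ be the least integer $k\ge6$ with $12(2e/k)^k\le\epsilon$. The same inequality then holds for all $k\ge k_+$, and $k_+\ln k_+=O(\ln(1/\epsilon))$. Doubling the degree in every round gives the following result for numerical rank. It needs no relation between $r$ and $\epsilon$.

\begin{corollary}
\label{cor:numerical}
There is an absolute constant $c$ with the following property. Let $0<\epsilon\le1/2$, $r\ge d$ and $T=\lceil\log_2k_+\rceil$. Suppose that $K^\sigma_{XY}$ is within $(\epsilon/r^T)^c$ of rank $r$ for all $\sigma\ge1$. Then Algorithm \ref{alg:main}, with $C=2$ and with $\rho,\eta$ depending only on $r$ and $\epsilon$, has sample size $O(r^2\ln^4(r^T/\epsilon))$ and achieves $\err(K^\sigma,S)\le\epsilon$ for all $\sigma\ge1$.
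\end{corollary}

\begin{proof}
Put $\Lambda=\ln(r^T/\epsilon)$. Since $k=2^T<2k_+$, we have $k\ln k=O(\Lambda)$. Let $h$ be the least positive integer with $h\ln h\ge c_0\Lambda$. For a large absolute constant $c_0$, this gives $h\ge112k\ge256$. Also $h\ln h\le c\Lambda$ for an absolute constant $c$, so Lemma \ref{lm:powers}(ii) applies. Take
\[
\rho=hr+1,\qquad \eta=5h^k(4/h)^h\le h^{-h/2}.
\]
Then $s=2(k\rho)^2\le h^4r^2=O(\Lambda^4r^2)$. Using $4+3T\le7T$ and $T\le k\le h/112$, we get
\[
\ln\theta\le28T(\ln h+\ln r)-\tfrac12h\ln h\le28\Lambda-\tfrac14h\ln h\le(28-c_0/4)\Lambda.
\]
For large $c_0$ this gives $e^2\theta\le\epsilon/2$. The claim follows from \eqref{eq:gauss}.
\end{proof}

\section{Optimal sample size and number of rounds}
\label{sec:optimal}

The errors in \eqref{eq:gamma} and \eqref{eq:gauss} both decay like $k^{-(1+o(1))k}$ when $\eta$ is negligible. The two sections therefore give matching exponents.

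\begin{theorem}
\label{thm:main}
Let $\ell^\ell=1/\epsilon$. The following hold as $\epsilon\to0$, uniformly over integers $r\ge4^\ell$.
\begin{enumerate}
\item[(i)] For each fixed $T\ge1$, we have $s_T(r,\epsilon)=r^{(1+o(1))\,\ell^{1/T}}$.
\item[(ii)] For each fixed integer $a\ge3$, the least $T$ with $s_T(r,\epsilon)\le r^a$ satisfies
\[
(1-o(1))\frac{\ln\ln(1/\epsilon)}{\ln(a+2)}\le T\le(1+o(1))\frac{\ln\ln(1/\epsilon)}{\ln(a-1)}.
\]
\end{enumerate}
Algorithm \ref{alg:main} attains both upper bounds, with error at most $\epsilon$ for all $\sigma\ge1$ at once.
\end{theorem}

\begin{proof}
Let $k_-$ be the largest integer $k$ with $e^{-2}k^{-k}>\epsilon$. Taking logarithms shows that $k_-\le\ell$, and that $k_-$ and $k_+$ are both $(1+o(1))\ell$. Let $C\ge2$ be an integer and $k=C^T$.

If $k\le k_-$, then $r\ge4^k$, and the pairs of Theorem \ref{thm:lower} belong to $\cP_r$. That theorem and \eqref{eq:gamma} give
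\begin{equation}
\label{eq:L}
s_T(r,\epsilon)>\frac{r^{C-1}}{8T^2k\,(4k)^k\ln r}.
\end{equation}
Here $T\le k\le\ell\le\ln r$, so $8T^2k\ln r\le\sqrt r$ for small $\epsilon$.

If $k\ge k_+$, then by Lemma \ref{lm:powers}(i) we may apply \eqref{eq:gauss} with $\rho=kr+1$ and with $\eta$ so small that $e^2\theta\le\epsilon/2$. Hence
\begin{equation}
\label{eq:U}
s_T(r,\epsilon)\le2\bigl(k(kr+1)\bigr)^C\le(4k^2r)^C.
\end{equation}

To prove (i), use \eqref{eq:L} with $C=\lfloor k_-^{1/T}\rfloor$. From $r\ge4^k$ we get $(4k)^k\le r^{1+\log_4\ell}$. So $\log_rs_T(r,\epsilon)\ge C-3-\log_4\ell=(1-o(1))\ell^{1/T}$. Then use \eqref{eq:U} with $C=\lceil k_+^{1/T}\rceil$. Here $k=(1+o(1))\ell$, so $4k^2=r^{o(1)}$, and the upper bound follows.

To prove (ii), take $C=a+2$ and any $T$ with $k=C^T\le\ell/\log_2\ell$. For small $\epsilon$ we have $k\le k_-$ and $(4k)^k\le\ell^{\ell/\log_2\ell}=2^\ell\le\sqrt r$. So \eqref{eq:L} gives $s_T(r,\epsilon)>r^a$. For the upper bound, take $C=a-1$ and $T=\lceil\log_Ck_+\rceil$. Then $k=O(\ell)$, and \eqref{eq:U} gives $s_T(r,\epsilon)\le r^a$ for small $\epsilon$. Finally, $\ln\ell\sim\ln\ln(1/\epsilon)$.
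\end{proof}

\textit{Remark.}
For points with algebraic coordinates, the rank need only be assumed small at $\sigma=1$. Indeed, a minor of $K^\sigma_{XY}$ has the form $\sum_ic_ie^{-\mu_i/\sigma^2}$ with integers $c_i$ and distinct algebraic numbers $\mu_i$. By the Lindemann--Weierstrass theorem, the numbers $e^{-\mu_i}$ are linearly independent over $\mathbb Q$. A minor that vanishes at $\sigma=1$ therefore vanishes for all $\sigma$. The points \eqref{eq:points} are algebraic, so Theorem \ref{thm:main} also holds for the class of algebraic pairs in the unit ball with $d\le r$ and $\rank K^1_{XY}\le r$.

\section{Conclusion}
\label{sec:conclusion}

For Gaussian kernel matrices in the class $\cP_r$ with $r\ge4^\ell$, the worst-case exponent of the sample size is set by the number of rounds. With one round it is asymptotic to $\ell$, however the points are chosen. With a fixed number $T$ of rounds it is asymptotic to $\ell^{1/T}$, and it becomes bounded after $\Theta(\log\log(1/\epsilon))$ rounds. Kernel independence and linear complexity, the two features emphasized in \cite{CCX}, can be kept without changing these asymptotics.

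The results have limits. The hard point sets are highly structured, so they do not conflict with the good performance of geometric selection on typical data. The lower bound concerns factorizations \eqref{eq:form} whose columns are selected in rounds, and it says nothing about methods such as random features. Algorithm \ref{alg:main} has large polynomial factors and has not been tested in floating-point arithmetic. We do not know the optimal exponent when $r$ is much smaller than $4^\ell$. We also do not know whether Corollary \ref{cor:numerical} holds when the numerical rank is assumed small at only one bandwidth.

\end{document}
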